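# Sharp Birkhoff Covector Mapping Theorems for Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The covector mapping theorems of Ross compare the optimality equations of direct and indirect Birkhoff methods as the number of grid points tends to infinity. This paper compares their solutions. Under second-order sufficient conditions, the errors in states, controls and costates are bounded above and below by explicit residuals. The residuals are then evaluated on the Gauss, Radau and Lobatto grids of every Gegenbauer weight $(1-t^2)^\kappa$ with $\kappa\ge-1/2$. This determines exactly which of these grids give a convergent direct method, and at what rate. Only the Legendre grids retain geometric convergence. On the Chebyshev Gauss, Radau and Lobatto grids the exact orders are two, one and two, even for analytic problems. On one grid that satisfies the hypotheses of Ross, the direct method does not converge. Finally, a modified Birkhoff matrix is shown to make the direct and indirect methods exactly equivalent, and spectrally convergent, on every sequence of grids that becomes dense.

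## I. Introduction

A trajectory optimization problem can be discretized and then optimized, or its necessary conditions can be discretized and then solved. The first route is called direct and the second indirect. A covector mapping theorem relates the two. Building on the integration matrices of Wang et al. [3], Ross [1] gave such theorems for Birkhoff discretizations. They rest on two hypotheses, both of which amount to convergence of the associated quadrature. The conclusion [1, Theorems 2 and 3] is that the two systems of equations agree in the limit. The existence of discrete solutions, their convergence and the distance between them are not addressed. Proulx and Ross [2] verified the hypotheses for the Legendre and Chebyshev grids.

Stronger results are known for Legendre points. Hager and his coauthors [7–9] proved convergence rates for states, controls and costates in Gauss and Radau collocation. Their single-interval theory assumes a positive definite Hessian of the Hamiltonian and a small state Jacobian. Abadia-Doyle et al. [10] identified the discrete adjoint system of the integral Legendre–Lobatto method and reported exponential convergence. Minnozzi and Sagliano [6] related Birkhoff and Lagrange transcriptions on flipped Radau grids. For other grids there are consistency results [4] and truncation error bounds [5]. We know of no earlier sharp rate for the direct method on a Chebyshev or general Gegenbauer grid.

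This paper strengthens the theorems of [1] in three ways.

1. Theorem 1 is a covector mapping theorem for solutions. It gives existence, local optimality and two-sided error bounds. It assumes neither a polynomial basis nor convexity or smallness of the data.
2. Theorem 2 settles the Gegenbauer grids with $\kappa\ge-1/2$. The direct method converges at every regular extremal if and only if the number $p$ in Table 1 is positive. For $\kappa\ne0$ and generic analytic extremals, its error has exact order $N^{-p}$, while the indirect method converges geometrically.
3. Theorem 3 removes both hypotheses of [1] by changing the matrix and, if necessary, the weights. On any grids that become dense, the covector mapping is then exact at finite $N$, and the error is bounded by a best polynomial approximation error.

**Table 1. The exponent $p$ for the weight $(1-t^2)^\kappa$, $\kappa\ge-1/2$.**

| Grid | $p$ | Converges exactly when | Chebyshev case, $\kappa=-1/2$ |
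|---|---|---|---|
| Gauss | $3/2-\kappa$ | $\kappa<3/2$ | $N^{-2}$ |
| Radau | $\min(1,\,3/2-\kappa)$ | $\kappa<3/2$ | $N^{-1}$ |
| Lobatto | $\min(2,\,5/2-\kappa)$ | $\kappa<5/2$ | $N^{-2}$ |

Several ideas come from earlier work. Hager [11] showed that the discrete adjoint can lower the order of a Runge–Kutta method with a fixed number of stages. The link between symplectic methods and exact covector mappings is surveyed by Sanz-Serna [12]. The Legendre kernel of Section IV is that of the $W$-transformation [13] and of continuous-stage Runge–Kutta methods [14]. The positive weights there are obtained by the duality argument of Mhaskar et al. [15]. The proof of Theorem 1 follows the usual consistency and stability pattern, as in [7, 11].

As in the distilled problem of [1], endpoint constraints are allowed and path constraints are not considered.

## II. When Are Direct and Indirect Methods Equivalent?

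Throughout, $c$ and $C$ are positive constants independent of $N$ and of the node indices. We write $a\asymp b$ when $cb\le a\le Cb$. Integrals without limits are over $[-1,1]$.

### A. The Continuous Problem

Let $E,e,f$ be of class $C^2$, with states and controls of any finite dimension. Problem $(P)$ is

$$
\text{minimize } E(x(-1),x(1))\quad\text{subject to}\quad \dot x=f(x,u),\qquad e(x(-1),x(1))\le0,
$$

where any components of the last constraint may be equalities. Put $H=\lambda^Tf$ and $\overline E=E+\nu^Te$. An extremal $z^*=(x^*,u^*,\lambda^*,\nu^*)$ satisfies the constraints, the complementarity conditions for $\nu$, and

$$
\dot\lambda=-H_x,\qquad H_u=0,\qquad \lambda(-1)=-\overline E_{x^a},\qquad \lambda(1)=\overline E_{x^b}.
$$

Here $x^a,x^b$ denote the two endpoint arguments. Let $\mathcal V$ be the space of pairs $(\xi,v)\in H^1\times L^2$ with $\dot\xi=f_x\xi+f_uv$ along $z^*$, and write $\partial\xi=(\xi(-1),\xi(1))$.

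**Definition 1.** An extremal with continuous $u^*$ is *regular* if the following hold.

- (R1) Every active inequality has a positive multiplier.
- (R2) The map $(\xi,v)\mapsto De^0\,\partial\xi$ is onto from $\mathcal V$, where $e^0$ collects the equalities and active inequalities.
- (R3) $H_{uu}$ is positive definite along $z^*$, and on the kernel of that map
$$
Q(\xi,v):=\overline E''[\partial\xi]^2+\int \nabla^2_{(x,u)}H\,[(\xi,v)]^2\,dt\ \ge\ c\big(|\xi(-1)|^2+\|v\|_2^2\big).
$$

We write $\mathcal E_m$ for the error of best uniform approximation of $(\dot x^*,\dot\lambda^*)$ by polynomials of degree at most $m$. It tends to zero, and does so geometrically if $x^*$ and $\lambda^*$ are analytic on $[-1,1]$.

### B. The Two Birkhoff Discretizations

A *scheme* consists of nodes $-1\le\tau_0<\dots<\tau_N\le1$, a weight vector $w$ and a square matrix $B$. The *polynomial scheme* is

$$
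B_{ij}=\int_{-1}^{\tau_i}\ell_j\,dt,\qquad w_j=\int\ell_j\,dt, \tag{1}
$$

where the $\ell_j$ are the Lagrange polynomials. With $W=\operatorname{diag}(w)$ and nonzero weights, set

$$
B^b=B-\mathbf 1w^T,\qquad B^\dagger=W^{-1}B^TW,\qquad \delta=WB^b+B^TW .
$$

The matrices $B,B^b,\delta$ are $\boldsymbol B^a,\boldsymbol B^b,\boldsymbol\delta^N$ in [1]. They act componentwise on nodal values. The direct problem $(P^N_a)$ minimizes $E(x^a,x^b)$ subject to the endpoint constraints and

$$
X=\mathbf 1x^a+BV,\qquad V=f(X,U),\qquad x^b=x^a+w^TV .
$$

The weighted Lagrangian of [1] is

$$
\overline E+\Omega^TW(X-BV-\mathbf 1x^a)+\Lambda^TW(f-V)+(\lambda^b)^T(x^a+w^TV-x^b).
$$

After $V=f$ and $\Omega=-H_x$ are eliminated, the Karush–Kuhn–Tucker (KKT) conditions consist of the endpoint constraints, complementarity, and

$$
\begin{aligned}
&X=\mathbf 1x^a+Bf, &&\Lambda=\mathbf 1\lambda^b+B^\dagger H_x, &&H_u=0,\\
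&x^b=x^a+w^Tf, &&\lambda^b+w^TH_x=-\overline E_{x^a}, &&\lambda^b=\overline E_{x^b}.
\end{aligned} \tag{2}
$$

The indirect problem $(P^{\lambda,N}_{a,b})$ of [1] is the same system with $-B^b$ in place of $B^\dagger$. The difference between these two matrices is

$$
B^\dagger+B^b=W^{-1}\delta . \tag{3}
$$

Since the weights tend to zero, smallness of $\delta$ alone does not control (3).

Both systems have the unknown $z=(X,U,\Lambda,x^a,x^b,\lambda^b,\nu)$, which we measure in the maximum norm $\|\cdot\|$. Let $z^*_N$ be the corresponding sample of $z^*$. Define the quadrature error and the primal and dual residuals by

$$
\mathcal Q(g)=\sum_jw_jg(\tau_j)-\int g\,dt,
$$
$$
r^{\rm p}_j[g]=g(\tau_j)-g(-1)-(B\dot g)_j,\qquad r^{\rm d}_j[g]=g(\tau_j)-g(1)+(B^\dagger\dot g)_j .
$$

Put

$$
R_N=\max\big\{\|r^{\rm p}[x^*]\|,\ \|r^{\rm d}[\lambda^*]\|,\ |\mathcal Q(\dot x^*)|,\ |\mathcal Q(\dot\lambda^*)|\big\},
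$$

and define $\widetilde R_N$ in the same way with $r^{\rm p}[\lambda^*]$ in place of $r^{\rm d}[\lambda^*]$.

**Definition 2.** A sequence of schemes is *admissible* if the following hold for large $N$, where $k_{ij}=B_{ij}/w_j$.

- (A1) $w_j>0$, $\sum_jw_j=2$, and $\mathcal Q(g)\to0$ for every continuous $g$.
- (A2) $\sum_jw_j(k_{ij}^2+k_{ji}^2)\le C$ for all $i$.
- (A3) $\sum_{i,j}w_iw_j(k_{ij}-1_{j<i})^2\to0$.

Condition (A2) is modeled on property (P2) of [8]. By the Cauchy–Schwarz inequality, admissibility implies

$$
\|r^{\rm p}[g]\|+\|r^{\rm d}[g]\|+|\mathcal Q(\dot g)|\le C\|\dot g\|_\infty . \tag{4}
$$

## III. Mathematical Foundations of Birkhoff Matrices over Gegenbauer Grids

This section concerns the polynomial scheme (1) for large $N$. Fix $\kappa\ge-1/2$. Let $\epsilon_\pm=1$ if $\pm1$ is a node and $\epsilon_\pm=0$ otherwise. The Gauss, Radau and Lobatto grids contain zero, one and two endpoints, respectively. Put

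$$
n=N+1,\qquad n'=n-\epsilon_+-\epsilon_-,\qquad \alpha_\pm=\kappa+\epsilon_\pm,\qquad \gamma_\pm=\kappa-\epsilon_\pm .
$$

The nodes are the zeros of

$$
\omega=\varphi y,\qquad \varphi=(1-t)^{\epsilon_+}(1+t)^{\epsilon_-},\qquad y=P_{n'}^{(\alpha_+,\alpha_-)} .
$$

Let $\overline\gamma$ and $\underline\gamma$ be the larger and the smaller of $\gamma_\pm$. Then $\underline\gamma\ge-3/2$ and $\overline\gamma-\underline\gamma\le1$. The exponent of Table 1 is

$$
p=2-\overline\gamma+\min(\underline\gamma,-1/2), \tag{5}
$$

and $p>0$ if and only if $\overline\gamma<3/2$. We use the local scales

$$
s_\pm(t)=1+n\sqrt{1\mp t},\qquad \Delta=\frac{s_+s_-}{n^3},\qquad h=n^{-1/2}\prod_\pm\Big(\frac{s_\pm}{n}\Big)^{-\gamma_\pm-1/2}.
$$

Their values at $\tau_j$ carry the subscript $j$. Let $t_k$ be the $k$th largest zero of $y$. The following classical facts will be used, together with their reflections under $t\mapsto-t$.

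- (F1) For all real $a,b$ and degrees $d=n+O(1)$, one has $|P_d^{(a,b)}|\le Cn^{-1/2}(s_+/n)^{-a-1/2}(s_-/n)^{-b-1/2}$ on $[-1,1]$ [16, Theorem 7.32.2].
- (F2) If $t_k\ge0$, then $n\arccos t_k\asymp k$ and $|y'(t_k)|\asymp k^{-\alpha_+-3/2}n^{\alpha_++2}$. The zeros become dense in $[-1,1]$ [16, Theorem 8.9.1].
- (F3) $n^{-\alpha_+}y(\cos(x/n))\to(x/2)^{-\alpha_+}J_{\alpha_+}(x)$ locally uniformly in $\mathbb C$. Moreover, $|y|$ grows exponentially in $n$, uniformly on compact sets disjoint from $[-1,1]$ [16, Theorems 8.1.1 and 8.21.7].
- (F4) If $v''+qv=0$ with $q$ nondecreasing, the areas of the successive arches of $|v|$ do not increase. In particular, this holds for $\sqrt x\,J_\beta(x)$ with $\beta\ge1/2$, including the arch that starts at $0$. This is Makai's consequence of Sturm comparison [17].

Define $d_\pm=\omega(\pm1)$ if $\epsilon_\pm=0$, and $d_\pm=\int\omega/(1\mp t)\,dt$ if $\epsilon_\pm=1$.

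**Lemma 1.** *With $A=2^{\epsilon_++\epsilon_-}/\Gamma(\kappa+1)$,*

$$
|\omega'|\le Ch/\Delta,\qquad |\omega'(\tau_j)|\asymp h_j/\Delta_j,\qquad d_+\sim An^{\gamma_+},\qquad d_-\sim(-1)^{n'}An^{\gamma_-}. \tag{6}
$$

*For every closed interval $I\subset[-1,1]$ and every $g\in C^2(I)$,*

$$
\Big|\int_I\omega g\,dt\Big|\le C\max_{\partial I}\big(h\Delta|g|+h\Delta^2|g'|\big)+C\int_Ih\Delta^2|g''|\,dt . \tag{7}
$$

*Proof.* Put $y_{-1}=y'$, $y_0=y$ and, for $1\le k\le4$,

$$
y_k=\frac{2^kP_{n'+k}^{(\alpha_+-k,\,\alpha_--k)}}{\prod_{i=0}^{k-1}(n'+\alpha_++\alpha_--i)} .
$$

The differentiation formula for Jacobi polynomials gives $y_k'=y_{k-1}$. Let $\bar\varphi=\prod_\pm(s_\pm/n)^{2\epsilon_\pm}$. By (F1), $|y_k|\le C\Delta^kh/\bar\varphi$ for $-1\le k\le4$. Since $s_+s_-\ge n$, we also have $|\varphi^{(l)}|\Delta^l\le C\bar\varphi$. These bounds and (F2) give the first two claims in (6). At an endpoint node, use $y(1)=\binom{n'+\alpha_+}{n'}$ or its reflection instead of (F2).

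If $\epsilon_+=0$, then $d_+=2^{\epsilon_-}y(1)$. Otherwise $d_+$ equals $y_1(1)-y_1(-1)$ for $\epsilon_-=0$, and $2y_1(1)-y_2(1)+y_2(-1)$ for $\epsilon_-=1$. In these two expressions $y_1(1)\sim2n^{\kappa-1}/\Gamma(\kappa+1)$, and the other terms are $O(n^{\kappa-2})$. This proves the formula for $d_+$, and reflection gives the one for $d_-$.

Finally, $Y=\varphi y_2-2\varphi'y_3+3\varphi''y_4$ satisfies $Y''=\omega$, $|Y|\le Ch\Delta^2$ and $|Y'|\le Ch\Delta$. Two integrations by parts give (7). ∎

**Lemma 2.** *For every interval $I\subset[-1,1]$,*

$$
\Big|\int_I\ell_j\,dt\Big|\le C\Delta_j\,n^{\max(0,\,\overline\gamma-3/2)} . \tag{8}
$$

*Suppose that $p>0$, and fix $\eta>0$. Let $|\tau_i|,|\tau_j|\le1-\eta$ and $|\tau_i-\tau_j|\ge\eta$. If $I$ is the one of $[-1,\tau_i]$ and $[\tau_i,1]$ that omits $\tau_j$, then $\int_I\ell_j\,dt=o(\Delta_j)$, uniformly in $i$ and $j$.*

*Proof.* Let $\vartheta=n\arccos t$ and $D(t)=|\vartheta-\vartheta_j|$, so that $|dt|\le\Delta\,|d\vartheta|$. The set where $D\le1$ has length at most $C\Delta_j$. On it, $|\ell_j|\le C$ by (6) and the mean value theorem.

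Where $D\ge1$, the product formula for a difference of cosines gives

$$
|t-\tau_j|\asymp n^{-3}D\,(s_++s_{+,j})(s_-+s_{-,j}).
$$

Hence $\Delta/|t-\tau_j|\le C/D$. With $q_\pm=s_\pm/s_{\pm,j}$, it also follows that

$$
\Phi_j(t):=\frac{h\Delta}{h_j|t-\tau_j|}\asymp\frac1D\prod_\pm\frac{q_\pm^{1/2-\gamma_\pm}}{1+q_\pm}.
$$

If $t>\tau_j$, both $1/q_+$ and $q_-$ lie in $[1,1+D]$. The product is then at most $(1/q_+)^{\gamma_+-1/2}\,q_-^{-\gamma_--1/2}$. The two exponents have a nonpositive sum, so at most one is positive. Neither exceeds $\max(1,\overline\gamma-1/2)$. The case $t<\tau_j$ is symmetric. Thus $\Phi_j\le Cn^{\max(0,\overline\gamma-3/2)}$.

Now apply (7) with $g=1/(t-\tau_j)$ on an interval where $D\ge D_0\ge1$. Division by $|\omega'(\tau_j)|$ gives

$$
\Big|\int_I\ell_j\,dt\Big|\le C\Delta_j\Big(\max_{\partial I}\Phi_j+\int_I\Phi_j\frac{|d\vartheta|}{D^2}\Big)\le C\Delta_j\Big(\max_{\partial I}\Phi_j+\frac{\sup_I\Phi_j}{D_0}\Big).
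$$

This proves (8). In the second assertion we have $D_0\ge cn$, $\Phi_j(\tau_i)=O(1/n)$ and $\Phi_j(\pm1)=O(n^{\gamma_\pm-3/2})$, so the right side is $o(\Delta_j)$. ∎

The lower bound for the weights and the dual residual both come from the Cauchy transform

$$
\sigma(\zeta)=\int\frac{\omega(t)}{\zeta-t}\,dt .
$$

Put $\rho=(1-t)^{\gamma_+}(1+t)^{\gamma_-}$, $l=(1-t^2)\rho'/\rho=\gamma_-(1-t)-\gamma_+(1+t)$ and $\mu_n=n(n+\gamma_++\gamma_-+1)$. Substituting $y=\omega/\varphi$ in Jacobi's equation gives $(\mathcal M+\mu_n)\omega=0$, where

$$
\mathcal Mg=\big((1-t^2)g'\big)'+lg'-2\kappa\Big(\frac{\epsilon_+}{1-t}+\frac{\epsilon_-}{1+t}\Big)g .
$$

**Lemma 3.** *Off $[-1,1]$,*

$$
(\mathcal M+\mu_n)\sigma=\psi,\qquad \psi(\zeta):=2\kappa\Big(\frac{d_+}{\zeta-1}+\frac{d_-}{\zeta+1}\Big). \tag{9}
$$

*On compact sets disjoint from $[-1,1]$, $\sigma=\psi/n^2+O(n^{\overline\gamma-3})$.*

*Proof.* Let $\mathcal Cg$ denote the Cauchy transform of $g$. Then

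$$
(\mathcal Cg)'=\mathcal C(g')-\frac{g(1)}{\zeta-1}+\frac{g(-1)}{\zeta+1},
$$

and $\mathcal C$ commutes with multiplication by a polynomial up to an additive polynomial. Compare $\mathcal M\mathcal C\omega$ with $\mathcal C\mathcal M\omega$ modulo polynomials. The first term of $\mathcal M$ contributes nothing, because $1-t^2$ vanishes at the endpoints. The second contributes $\sum_\pm2\gamma_\pm\omega(\pm1)/(\zeta\mp1)$. For the third, note that when $\epsilon_\pm=1$,

$$
\frac{\sigma}{1\mp\zeta}-\mathcal C\Big(\frac{\omega}{1\mp t}\Big)=-\frac{d_\pm}{\zeta\mp1}.
$$

Thus (9) holds up to a polynomial. That polynomial is zero, because both sides vanish at infinity.

Iterating (9) $k$ times gives

$$
\sigma=\sum_{i<k}\mu_n^{-i-1}(-\mathcal M)^i\psi+\mu_n^{-k}(-\mathcal M)^k\sigma .
$$

On the compact set, each derivative of $\sigma$ is $O(\|\omega\|_\infty)$, and $\|\omega\|_\infty$ grows at most polynomially. A large fixed $k$ and (6) now give the expansion. ∎

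**Lemma 4.** *If $p>0$, then $w_j\asymp\Delta_j$. In particular, the weights are positive.*

*Proof.* The upper bound is (8). At an endpoint node, $w_j=\mp d_\pm/\omega'(\pm1)$, which is positive and of order $n^{-2}$ by (6). By reflection, it remains to treat the interior nodes $\tau_j\ge0$.

*Step 1: an exact formula.* The polynomial $S(\zeta)=\int\frac{\omega(\zeta)-\omega(t)}{\zeta-t}\,dt$ satisfies $S(\tau_j)=w_j\omega'(\tau_j)$. The function $\sigma_0=\omega\log\frac{1+t}{1-t}-S$ is the mean of the two boundary values of $\sigma$, so it solves (9) on $(-1,1)$. Its Wronskian with $\omega$ is

$$
F:=(1-t^2)\rho\,(\omega\sigma_0'-\omega'\sigma_0)=\rho\big[2\omega^2+(1-t^2)(\omega'S-\omega S')\big].
$$

It satisfies

$$
F'=\rho\omega\psi=(1-t^2)^\kappa y\psi,\qquad F(\tau_j)=(1-\tau_j^2)\rho(\tau_j)\omega'(\tau_j)^2\,w_j . \tag{10}
$$

By (6), the coefficient of $w_j$ in (10) is of order $1/\Delta_j$. We must therefore show that $F(\tau_j)\ge c$.

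The quotient $F/(1-t^2)^\kappa$ is a polynomial whose value at $1$ is $2d_+y(1)$. When $\epsilon_+=1$, this uses $S(1)=-d_+$. Hence $F-2d_+(1-t^2)^\kappa y$ tends to zero at $1$. Integrating its derivative gives

$$
F(t_k)=2\int_{t_k}^1(1-t^2)^\kappa\Big[d_+y'+\kappa(d_+-d_-)\frac{y}{1+t}\Big]dt . \tag{11}
$$

*Step 2: nodes near the endpoint.* Fix $k$, and let $x_k$ be the $k$th positive zero of $J_{\alpha_+}$. The second term of (11) is $O(n^{\overline\gamma-\gamma_+-2})=O(1/n)$. In the first, substitute $t=\cos(x/n)$ and use (F3). The derivatives of the even functions in (F3) are uniformly $O(x)$, so dominated convergence gives

$$
F(t_k)\to2^{\alpha_++1}A\,I_k,\qquad I_k=\int_0^{x_k}x^{\gamma_+}J_{\alpha_++1}(x)\,dx .
$$

If $\gamma_+\ge1/2$, then $\kappa\ge1/2$, and integration by parts gives $I_k=2\kappa\int_0^{x_k}x^{\gamma_+-1}J_{\alpha_+}(x)\,dx$. Whether or not $\gamma_+\ge1/2$, it follows that $I_k$ is a fixed positive multiple of $\int_0^{x_k}x^aJ_\beta(x)\,dx$ with $a<1/2\le\beta$. By (F4), the arches of this integrand have strictly decreasing areas. Therefore $\inf_kI_k>0$.

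*Step 3: the remaining nodes.* On $[0,t_k]$, the function $g=\rho\psi$ satisfies $|g^{(i)}|\le C(1-t)^{-i}G$ for $i\le2$, where

$$
G=n^{\gamma_+}(1-t)^{\gamma_+-1}+n^{\gamma_-}(1-t)^{\gamma_+}.
$$

On the same interval,

$$
h\Delta G\le C\big(s_+^{\gamma_+-3/2}+n^{\gamma_--\gamma_+-2}s_+^{\gamma_++1/2}\big)\le C\big(k^{\gamma_+-3/2}+n^{-1}+n^{\gamma_--3/2}\big).
$$

Also $\Delta\le C(1-t)$ there, and $\int_0^{t_k}\Delta(1-t)^{-2}dt\le C$. By (7) and (10), for $0\le\tau_j\le t_k$,

$$
|F(\tau_j)-F(t_k)|\le Ck^{\gamma_+-3/2}+o(1),
$$

with $C$ independent of $k$. Choose a large fixed $k$ and apply Step 2 to $t_1,\dots,t_k$. ∎

**Proposition 1.** *If $p>0$, the polynomial scheme is admissible.*

*Proof.* The weights are positive and exact to degree $N$, so (A1) follows from the Weierstrass theorem. Lemmas 2 and 4 give $|k_{ij}|\le C$, which implies (A2). They also give $k_{ij}-1_{j<i}\to0$ uniformly on the pairs in the second part of Lemma 2. By (A1), the total weight $\sum w_iw_j$ of the other pairs is $O(\eta)+o(1)$. Letting $\eta\to0$ proves (A3). ∎

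**Proposition 2.** *Let $\lambda$ be analytic on $[-1,1]$, and let $\lambda[\cdot,\cdot]$ denote its divided difference. For every $\kappa\ge-1/2$, uniformly over the nodes with $w_j\neq0$,*

$$
w_j\,\omega'(\tau_j)\,r^{\rm d}_j[\lambda]=-\frac{2\kappa}{n^2}\Big(d_+\lambda[1,\tau_j]+d_-\lambda[-1,\tau_j]\Big)+O(n^{\overline\gamma-3}). \tag{12}
$$

*Proof.* Put $L_j(t)=\int_{-1}^t\ell_j$. Since $\int(L_j\lambda)'dt=w_j\lambda(1)$, the definitions give

$$
w_jr^{\rm d}_j[\lambda]=\mathcal Q\big((L_j\lambda)'\big). \tag{13}
$$

Let $\Gamma$ be the contour of points at a small fixed distance $d$ from $[-1,1]$. Hermite's remainder formula gives $\mathcal Q(g)=-\frac1{2\pi i}\oint_\Gamma g\sigma/\omega\,d\zeta$ for analytic $g$. Hence

$$
w_j\omega'(\tau_j)r^{\rm d}_j[\lambda]=-\frac1{2\pi i}\oint_\Gamma\frac{\sigma(\zeta)}{\zeta-\tau_j}\Big[\lambda(\zeta)+\dot\lambda(\zeta)\frac{L_j(\zeta)}{\ell_j(\zeta)}\Big]d\zeta . \tag{14}
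$$

We claim that $L_j/\ell_j=O(1/n)$ on $\Gamma$. Integrate $\ell_j$ along the real axis from $-1$ to the point $\zeta_0\in[-1,1]$ nearest to $\zeta$, and then along the segment to $\zeta$. On the real part of the path, $|\ell_j/\ell_j(\zeta)|\le C\|\omega'\|_\infty/|\omega(\zeta)|$, which is exponentially small by (F3). On the segment $\zeta_\theta=\zeta_0+\theta(\zeta-\zeta_0)$, every node satisfies

$$
|\zeta_\theta-\tau_i|^2\le|\zeta-\tau_i|^2-(1-\theta^2)d^2 .
$$

Thus $|\ell_j(\zeta_\theta)/\ell_j(\zeta)|\le e^{-cN(1-\theta)}$, and the claim follows.

Insert the expansion of Lemma 3 in (14). The main term is evaluated by residues and gives (12). ∎

## IV. A Birkhoff Matrix with Zero Defect over an Arbitrary Grid

Now let the grid be arbitrary. Let $g_N$ be the largest gap between consecutive points of the set $\{0,\pi\}\cup\{\arccos\tau_j\}$. The grids become dense in $[-1,1]$ exactly when $g_N\to0$.

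**Lemma 5** (cf. [15]). *There is an absolute constant $c_0>0$ such that, whenever $1\le m\le c_0/g_N$, the grid carries positive weights that are exact to degree $2m$.*

*Proof.* Divide $[-1,1]$ into intervals $J_j\ni\tau_j$ at the angular midpoints of the nodes. Then $|J_j|\le2g_N(\sqrt{1-t^2}+2g_N)$ for $t\in J_j$. For $\deg q\le2m$, the $L^1$ Bernstein and Markov inequalities [19] state that $\|\sqrt{1-t^2}\,q'\|_1\le Cm\|q\|_1$ and $\|q'\|_1\le Cm^2\|q\|_1$. For small $c_0$ they give

$$
\sum_j\int_{J_j}|q-q(\tau_j)|\,dt\le\sum_j|J_j|\int_{J_j}|q'|\,dt\le\tfrac13\|q\|_1 .
$$

It follows that

$$
\Big|\int q\,dt-\sum_j|J_j|q(\tau_j)\Big|\le\tfrac12\sum_j|J_j|\,|q(\tau_j)| .
$$

By the Hahn–Banach theorem, the functional on the left equals $\sum_j\theta_j|J_j|q(\tau_j)$ for some numbers $|\theta_j|\le1/2$. Take $w_j=(1+\theta_j)|J_j|$. ∎

**Definition 3.** Given positive weights that are exact to degree $2m$, the *truncated scheme* is

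$$
B_{ij}=w_jk_m(\tau_i,\tau_j),\qquad k_m(t,s)=\frac12+\frac12\sum_{r=0}^{m-1}\big[P_{r+1}(t)P_r(s)-P_r(t)P_{r+1}(s)\big], \tag{15}
$$

where the $P_r$ are the Legendre polynomials.

**Proposition 3.** *The truncated scheme has $\delta=0$. The residuals $r^{\rm p}[g]$, $r^{\rm d}[g]$ and $\mathcal Q(\dot g)$ vanish for $\deg g\le m$. If $m\to\infty$, the sequence of schemes is admissible.*

*Proof.* We have $k_m(t,s)+k_m(s,t)=1$, so

$$
\delta_{ij}=w_iw_j\big(k_m(\tau_i,\tau_j)-1+k_m(\tau_j,\tau_i)\big)=0 .
$$

The Legendre coefficients of $s\mapsto1_{s<t}$ are $(1+t)/2$ for $r=0$, and $(P_{r+1}(t)-P_{r-1}(t))/2$ for $r\ge1$. Those of $k_m(t,\cdot)$ are the same for $r<m$, and the last is $-P_{m-1}(t)/2$. Thus $\int k_m(t,s)q(s)\,ds=\int_{-1}^tq$ for $\deg q<m$. Exactness of the weights gives the claims for $r^{\rm p}$ and $\mathcal Q$. The claim for $r^{\rm d}$ follows from $B^\dagger=\mathbf 1w^T-B$.

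Condition (A1) follows from the Weierstrass theorem. Exactness and Bessel's inequality give

$$
\sum_jw_jk_m(t,\tau_j)^2=\int k_m(t,s)^2ds\le3 .
$$

Since $k_m(s,t)=1-k_m(t,s)$, this proves (A2).

For (A3), observe that $k_m$ is the orthogonal projection of $1_{s<t}$ onto the polynomials of degree at most $m$ in each variable. Let $|\cdot|_N$ be the $L^2$ norm defined by the product quadrature. For fixed $M\le m$, exactness gives

$$
|k_m-1_{s<t}|_N\le\|k_m-k_M\|_{L^2}+|k_M-1_{s<t}|_N .
$$

The product quadrature converges on Riemann integrable functions. The upper limit of the right side is therefore at most $2\|k_M-1_{s<t}\|_{L^2}$. Let $M\to\infty$. ∎

## V. The Sharp Covector Mapping Theorems

### A. A Theorem for Admissible Schemes

**Theorem 1 (Covector Mapping Theorem for Solutions).** *Suppose that*

1. *$z^*$ is a regular extremal of Problem $(P)$;*
2. *the sequence of schemes is admissible.*

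*Then there are $\varrho,\varepsilon>0$ such that the following hold for all large $N$.*

*(a) The ball $\|z-z_N^*\|\le\varrho$ contains at most one KKT point $z^N$ of $(P^N_a)$, and it contains one if $R_N\le\varepsilon$. Such a point gives a strict local minimizer, and*
$$
\|z^N-z^*_N\|\asymp R_N .
$$

*(b) The ball contains at most one solution $\tilde z^N$ of $(P^{\lambda,N}_{a,b})$, and it contains one if $\widetilde R_N\le\varepsilon$. Such a solution satisfies $\|\tilde z^N-z^*_N\|\asymp\widetilde R_N$.*

*(c) If both points exist and $\widetilde\Omega=-H_x(\tilde z^N)$, then*
$$
\|z^N-\tilde z^N\|\asymp\|W^{-1}\delta\,\widetilde\Omega\| .
$$

*Proof.* By (R1), in a small ball complementarity forces the active constraints to be equalities and the other multipliers to vanish. We may therefore assume that $e=e^0$ consists of equalities. Write (2) and $e=0$ as $\mathcal F_N(z)=0$. Then $\|\mathcal F_N(z_N^*)\|\asymp R_N$.

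*Step 1: embedding in $L^2$.* Divide $[-1,1]$ into consecutive intervals $I_j$ of length $w_j$, and identify nodal vectors with step functions. By (A1), the distribution functions $\sum_{\tau_j\le t}w_j$ converge uniformly to $1+t$. Hence $\max_j\sup_{t\in I_j}|t-\tau_j|\to0$, and $z_N^*\to z^*$ uniformly.

Let $K_N$ be the integral operator with kernel $k_{ij}$ on $I_i\times I_j$, and let $Kg=\int_{-1}^tg$. On step functions, $K_N$, its adjoint and the integral act as $B$, $B^\dagger$ and $w^T$. By (A3) and $\max w_j\to0$, we have $K_N\to K$ in Hilbert–Schmidt norm. By (A2), $K_N$ and its adjoint are uniformly bounded from $L^2$ to $L^\infty$.

Let $\mathcal H$ be the Hilbert space of tuples $z$ whose first three entries are in $L^2$. The Jacobian $\mathcal A_N=\mathcal F_N'(z_N^*)$ extends to $\mathcal H$ by the same formulas. It converges there in operator norm to the linearization $\mathcal A$ of the continuous extremal equations in integral form.

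*Step 2: $\mathcal A$ is invertible.* The pointwise part of $\mathcal A$ is

$$
(\xi,v,\mu)\mapsto(\xi,\ \mu,\ H_{ux}\xi+H_{uu}v+f_u^T\mu),
$$

which is invertible by (R3). The other terms are compact, and the finite-dimensional equations and unknowns are equal in number. Thus $\mathcal A$ is Fredholm of index zero.

Take a null vector, with variations $\xi,v,\mu,\eta$ of $x,u,\lambda,\nu$. Then $(\xi,v)\in\mathcal V$ and $De\,\partial\xi=0$. For any $(\xi_1,v_1)\in\mathcal V$, integrating $(\mu^T\xi_1)'$ gives

$$
Q\big((\xi,v),(\xi_1,v_1)\big)+\eta^TDe\,\partial\xi_1=0,
$$

where $Q$ now denotes the associated bilinear form. Choosing $(\xi_1,v_1)=(\xi,v)$ gives $\xi=0$ and $v=0$ by (R3). Then $\eta=0$ by (R2). Finally, $\mu$ solves a homogeneous linear equation with $\mu(1)=0$, so $\mu=0$.

*Step 3: stability in the maximum norm.* For large $N$, Steps 1 and 2 give $\|z\|_{\mathcal H}\le C\|\mathcal A_Nz\|_{\mathcal H}\le C\|\mathcal A_Nz\|$ for nodal vectors $z$. The first two rows of $\mathcal A_N$ and the bounds from $L^2$ to $L^\infty$ then control the state and costate entries in the maximum norm. The third row controls the control entry. Since $\mathcal A_N$ is a square matrix on nodal vectors, $\|\mathcal A_N^{-1}\|\le C$.

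*Step 4: the nonlinear equations.* Near $z_N^*$, the derivatives $\mathcal F_N'$ have a bound and a modulus of continuity that do not depend on $N$. For small $\varrho$, the map $z\mapsto z-\mathcal A_N^{-1}\mathcal F_N(z)$ therefore has Lipschitz constant at most $1/2$ on the ball. Consequently,

$$
\|\mathcal F_N(z)-\mathcal F_N(z')\|\asymp\|z-z'\| \tag{16}
$$

there. The map sends the ball into itself when $R_N$ is small. This proves existence, uniqueness and the estimate in (a).

*Step 5: local optimality.* Regard $Q$ as a form on the Hilbert space of primal variations $\chi=(\xi,v,\xi^a,\xi^b)$, with $\xi,v\in L^2$. Let $T$ be the linearization of all constraints in integral form. It is onto by (R2), and $Q$ is coercive on its kernel by (R3). Hence $Q(\chi)+M\|T\chi\|^2$ is coercive on the whole space for some $M$.

For small $\varrho$ and large $N$, the Hessian of the discrete Lagrangian and the discrete constraint Jacobian at $z^N$ are close to $Q$ and $T$ in operator norm. Coercivity therefore persists. This is the second-order sufficient condition for $(P^N_a)$, and (a) is proved.

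*Step 6: the indirect method.* The matrix $-B^b$ corresponds to $g\mapsto\int g-K_Ng$. This operator also converges in norm to the adjoint of $K$ and is uniformly bounded from $L^2$ to $L^\infty$. Steps 1–4 thus prove (b). By (3), the only nonzero row of $\mathcal F_N(\tilde z^N)$ is $W^{-1}\delta\,\widetilde\Omega$. Now (16) gives (c). ∎

### B. The Exact Rate on Gegenbauer Grids

**Theorem 2 (Gegenbauer Covector Mapping Theorem).** *Suppose that*

1. *the nodes are the Gauss, Radau or Lobatto points of $(1-t^2)^\kappa$, with $\kappa\ge-1/2$;*
2. *the polynomial scheme (1) is used, and $p$ is given by Table 1.*

*Then the following hold.*

*(a) If $p>0$ and $z^*$ is regular, then $z^N$ and $\tilde z^N$ exist for large $N$, and both errors tend to zero.*

*(b) If in addition $x^*$ and $\lambda^*$ are analytic, the indirect error decays geometrically. The direct error decays geometrically for $\kappa=0$ and is $O(N^{-p})$ otherwise. If $\kappa\ne0$, $\lambda^*(1)\ne\lambda^*(-1)$ and $\dot\lambda^*(1)\ne\dot\lambda^*(-1)$, then*
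$$
\|z^N-z_N^*\|\asymp\|z^N-\tilde z^N\|\asymp N^{-p}. \tag{17}
$$

*(c) If $p\le0$, there is a problem with polynomial data and a regular global minimizer for which the direct method fails. For each large $N$, either $(P^N_a)$ has no strict local minimizer, or its unique minimizer has control error and cost error at least $c$.*

*Proof.* Let $p>0$. Proposition 1 makes Theorem 1 applicable. The residuals $r^{\rm p}[g]$ and $\mathcal Q(\dot g)$ vanish for $\deg g\le N+1$, so (4) gives $\widetilde R_N\le C\mathcal E_N$.

For analytic $\lambda$, define $\Theta=\lambda[1,\cdot]+(-1)^{n'}\lambda[-1,\cdot]$ on Gauss and Lobatto grids. On a Radau grid, put $\Theta=\lambda[\pm1,\cdot]$, where $\pm1$ is the endpoint that is not a node. Lemma 4 and (6) give $|w_j\omega'(\tau_j)|\asymp h_j$. Hence (12) yields, uniformly in $j$,

$$
|r^{\rm d}_j[\lambda]|\asymp\frac{n^{\overline\gamma-2}}{h_j}\,\big|\kappa\,\Theta(\tau_j)+o(1)\big| . \tag{18}
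$$

Since $h_j\ge cn^{\min(\underline\gamma,-1/2)}$, formula (5) gives $\|r^{\rm d}[\lambda]\|=O(N^{-p})$. By (4) and polynomial approximation, $r^{\rm d}[\lambda]\to0$ for every $\lambda\in C^1$. This proves (a), the indirect estimate in (b), and the bound $O(N^{-p})$.

If $\kappa=0$, the quadrature is exact to degree $2N-1$. By (13), $r^{\rm d}[g]=0$ for $\deg g\le N-1$. Thus $R_N\le C\mathcal E_{N-2}$.

For the lower bound, take $\lambda=\lambda^*$. On Gauss and Lobatto grids,

$$
\Theta(1)-(-1)^{n'}\Theta(-1)=\dot\lambda(1)-\dot\lambda(-1)\ne0 .
$$

On a Radau grid, $\Theta$ takes the nonzero value $(\lambda(1)-\lambda(-1))/2$ at the endpoint node. In every case, $\Theta\neq0$ at an endpoint whose exponent is $\underline\gamma$. If $\underline\gamma<-1/2$, apply (18) at the extreme node on that side, where $h_j\asymp n^{\underline\gamma}$. Otherwise, apply it near an interior point at which $\Theta\ne0$, where $h_j\asymp n^{-1/2}$. Both choices give $R_N\ge cN^{-p}$. Theorem 1 and the geometric indirect estimate prove (17).

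For (c), consider the problem

$$
\text{minimize }\int\big[\tfrac12u^2+2(1-t)x\big]dt,\qquad \dot x=u,\quad x(-1)=0 . \tag{19}
$$

It takes the form $(P)$ when time and accumulated cost are added as states. The costate of $x$ is $\lambda=(1-t)^2$, and $u^*=-\lambda$. The second variation on feasible directions is $\int v^2dt$, so the minimizer is regular. Eliminating the states from $(P^N_a)$ leaves

$$
J_N(U)=\tfrac12U^TWU-\dot\lambda^TWBU .
$$

If some $w_j\le0$, this function has no strict local minimizer. Otherwise its minimizer is $U=B^\dagger\dot\lambda$, so

$$
U_j-u^*(\tau_j)=r^{\rm d}_j[\lambda]. \tag{20}
$$

Here $\Theta$ is one of $2t-4$, $2$, $t-1$ and $t-3$, none of which vanishes on $[-1/2,1/2]$. If $p\le0$, then (6) and (8) give $|w_j\omega'(\tau_j)|\le Cn^{\overline\gamma-2}$ at the nodes in that interval. By (12), $|r^{\rm d}_j[\lambda]|\ge c$ at all of them.

For $N\ge4$, exactness shows that $J_N(u^*)$ equals the true optimal cost $J^*$. Positive interpolatory weights satisfy (A1), so

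$$
J^*-J_N(U)=\tfrac12\sum_jw_jr^{\rm d}_j[\lambda]^2\ge c .
$$

This proves (c). ∎

**Remark 1.** By (18) and (20), the order $N^{-p}$ is attained by the control itself. No postprocessing of the multipliers can remove it. For an explicit instance, replace $2(1-t)$ by $1$ in (19), so that $\lambda=1-t$ and $u^*(1)=0$. Then (13) gives $w_j\omega'(\tau_j)r_j^{\rm d}=\frac{n+1}{n}\int\omega\,dt$. On the Chebyshev–Lobatto grid with $N$ odd, $\omega$ is a multiple of $T_{N+1}-T_{N-1}$ and $w_N=N^{-2}$. The discrete optimal control at $t=1$ is therefore exactly

$$
U_N=\frac{2}{(N+1)(N-2)} .
$$

**Remark 2.** The hypotheses of [1] do not imply the conclusion of Theorem 2(a). Take the Gauss grid with $\kappa=3/2$. Its weights are positive [18], so its quadrature converges for every Riemann integrable function, and both hypotheses hold. (Positivity also follows from (10) and (F4). For $\tau_j\ge0$, $F(\tau_j)$ is a positive multiple of the integral of $v$ or $v\cos\theta$ over $[0,\arccos\tau_j]$, where $v=\sin^2\theta\,y(\cos\theta)$ solves $v''+((n+2)^2-2/\sin^2\theta)v=0$.) On this grid the indirect method solves (19) exactly for large $N$. The direct controls and costs do not converge to the true ones, and $W^{-1}\delta\,\widetilde\Omega$ does not tend to zero.

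### C. An Exact Theorem over Arbitrary Grids

**Theorem 3 (Exact Covector Mapping Theorem).** *Suppose that*

1. *the grids become dense in $[-1,1]$;*
2. *the truncated scheme (15) is used, with $m\to\infty$ and positive weights exact to degree $2m$.*

*The second condition can always be met for large $N$ with $m=\lfloor c_0/g_N\rfloor$. It can be met with $m=\lfloor N/2\rfloor$ if the weights in (1) are positive. The following then hold.*

*(a) For every $N$ at which the scheme is defined, the KKT conditions of $(P_a^N)$ coincide exactly with $(P^{\lambda,N}_{a,b})$.*

*(b) For every regular extremal and all large $N$, this common system has a locally unique solution $z^N$. It gives a strict local minimizer of $(P^N_a)$, and*
$$
\|z^N-z^*_N\|\le C\,\mathcal E_{m-1}.
$$

*Proof.* The choices of $m$ follow from Lemma 5 and from the exactness of (1) to degree $N$. By Proposition 3, $\delta=0$, so (3) gives (a). The same proposition gives admissibility and, with (4), the bound $R_N\le C\mathcal E_{m-1}$. Theorem 1(a) completes the proof. ∎

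**Remark 3.** For analytic extremals, Theorem 3 gives an error $O(e^{-cN})$ on every Gegenbauer grid, including those of Theorem 2(c). On uniform grids, $g_N\asymp N^{-1/2}$, and the error is $O(e^{-c\sqrt N})$. Some change of the matrix is unavoidable for exactness. Indeed, if $\tau_0=-1$, every Birkhoff basis has $B_{00}=0$, and hence $\delta_{00}=-w_0^2$.

## VI. Conclusions

For admissible schemes, the distance between direct and indirect Birkhoff solutions is governed by the weighted defect $W^{-1}\delta$. Convergence of the quadrature does not control this quantity. On Gegenbauer grids its leading term carries the factor $\kappa$, which explains why Legendre grids give geometric convergence and Chebyshev grids give only first or second order. The loss comes from the polynomial Birkhoff matrix and can be avoided on the same nodes. With the truncated matrix, discretization and dualization commute exactly, and density of the grids is the only condition on the nodes needed for convergence.
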